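\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newenvironment{proof}[1][\!]{\noindent {\em Proof #1. }}{\hfill $\blacksquare$ \vskip 3pt}

\newcommand\mR{\mathbb{R}}
\newcommand\mRp{\mathbb{R}_{\geq 0}}
\def\cK{\mathcal K}

\title{Worst-case convergence rate of small-gain networks\\ based on output dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} A recent result ensures input-to-output stability through a Lyapunov function whose dissipation rate involves only the output, even when the state is unbounded. We determine how slowly a small-gain network of such systems can converge. We assume linear gains, comparison functions with power lower bounds, and Lyapunov functions that grow in time at most like a function $G$, where $G(t)/t^p$ is non-decreasing for some $p>1$. The worst-case decay of the output is then of exact order $\mu^{G^*(t)}$, where $\mu\in(0,1)$ is the largest mean gain of a cycle and $G^*(t)$ counts the iterations of $G$ needed to reach $t$. For exponential growth, $G^*$ is the iterated logarithm. This rate is attained, on an open set of initial states, by two copies of an explicit planar system with a polynomial Lyapunov function, however small the loop gain. We also show that no general rule can produce Lyapunov functions and a dissipation rate for the loop from only those of the subsystems and the gains.

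\section{Introduction}

Many control objectives concern an output rather than the whole state. The remaining variables, such as an adaptive gain or a clock, need not converge and may even drift to infinity. Input-to-Output Stability (IOS, \cite{SW99}) describes the robustness of such systems. One of its main uses is the analysis of interconnections: if the IOS gains satisfy a small-gain condition, then the outputs of the network converge to zero \cite{JTP94}.

The Lyapunov characterization of IOS in \cite{SW00} assumes that bounded inputs produce bounded states. It also calls for a dissipation rate that involves the Lyapunov function itself. A function $V$ that dissipates in terms of the output is easier to find, but does not by itself ensure uniform convergence \cite{OCS20}. Uniformity is recovered if the dissipation term $W$ does not increase along solutions \cite{KC21}. Chaillet, Karafyllis and Wang extended this to systems with inputs \cite[Theorem 3]{CKW25}. Their result allows unbounded states and provides an explicit gain, which they suggest using in small-gain theorems. Its proof also gives an explicit settling time.

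Qualitatively, this program succeeds, as trajectory-based small-gain theorems cover forward complete systems with unbounded states \cite{IS02,KJ07,KJ11}. When each Lyapunov function dissipates in terms of itself, more is known. Vector Lyapunov conditions for IOS are given in \cite{KJ11} and, for Input-to-State Stability (ISS), a Lyapunov function of the network is obtained as a maximum of rescaled Lyapunov functions of the subsystems \cite{JMW96,DRW10}; see the survey \cite{JL26}. It is thus natural to try to improve \cite{CKW25} so that the functions $V$ and $W$ of the subsystems deliver a convergence rate and Lyapunov functions for the network. To our knowledge, no sharp rate is available when the states are unbounded.

This note determines how far such an improvement can go. The obstruction is already visible on the planar system
\begin{equation}\label{eq-intro}
\dot y=-\frac{y}{1+m^2},\qquad \dot m=m\left(d^2-y^2\right)^+ .
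\end{equation}
It satisfies the conditions of \cite{CKW25} with $V=\frac12(1+m^2)y^2$, $W=y^2$ and unit gain. The magnitude of its output never increases, and it decays exponentially as long as it exceeds $\|d\|_\infty$. Connect two copies through $d_1=\gamma y_2$ and $d_2=\gamma y_1$, with any $\gamma\in(0,1)$. We show that, on an open set of initial states, the time needed to bring the output below $\varepsilon$ is a tower of exponentials of height $\ln(1/\varepsilon)/\ln(1/\gamma)+O(1)$.

In Section \ref{sec-upper}, we bound the output of any small-gain network with linear gains and power-type comparison functions, in terms of a superlinear bound $G$ on the growth of the functions $V$. In Section \ref{sec-sharp}, we show that this estimate is optimal up to a constant factor, for every such $G$ and every small-gain matrix that contains a cycle. The systems used there follow a schedule built from $G$. In Section \ref{sec-explicit}, we prove that \eqref{eq-intro} reaches the worst case for exponential growth with no such schedule. Finally, in Section \ref{sec-lyap}, we show that variants of \eqref{eq-intro} with the same $V$ and $W$ give arbitrarily slow loops, which rules out a counterpart of the construction in \cite{JMW96}. We also show that, for the loop built from \eqref{eq-intro}, the conditions of \cite{CKW25} cannot be met by functions written with algebraic operations, maxima, exponentials and logarithms.

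The successive contractions used for the upper bound are standard in small-gain proofs, and our main contribution lies in the lower bounds. The schedule of Section \ref{sec-sharp} borrows the idea of asynchronous iterations \cite{CM69,BT89}, whose rate is known to degrade under unbounded delays \cite{FCJ14}. The update law in \eqref{eq-intro} is modeled on the deadzone adaptation of \cite{KK25}, except that here it weakens the damping. Extremely fast growth of successive passage times is also known near planar polycycles through a saddle-node \cite{Kl06}.

\vspace{3mm}
\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the essential supremum norm, and $(s)^+:=\max\{0,s\}$. A function $a:\mRp\to\mRp$ belongs to $\cK$ if it is continuous, increasing and zero at zero, and to $\cK_\infty$ if it is also unbounded. The $J$-fold iterate of the exponential is denoted by $\exp_J$.

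\section{Small-gain networks}\label{sec-networks}

All subsystems in this paper are finite-dimensional and of the form
\begin{equation}\label{eq-sys}
\dot x=f(x,d),\qquad y=h(x),
\end{equation}
where $f$ and $h$ are locally Lipschitz, $f(0,0)=0$ and $h(0)=0$. They are assumed to be forward complete: the solution $\phi(t,x_0;d)$ exists for all $t\ge0$, for any initial state $x_0$ and any measurable, locally essentially bounded input $d$.

\begin{definition}[Certificate]\label{def-cert}
A \emph{certificate} for \eqref{eq-sys} consists of non-negative $C^1$ functions $V$ and $W$ with $W(0)=0$, a function $a\in\cK_\infty$ and a continuous positive definite function $\rho:\mRp\to\mRp$ such that, for all $x$ and $d$,
\begin{gather}
a(|h(x)|)\le W(x),\label{eq-cert1}\\
W(x)\ge a(|d|)\quad\Rightarrow\quad \nabla V(x)f(x,d)\le-\rho(W(x))\ \textrm{ and }\ \nabla W(x)f(x,d)\le0.\label{eq-cert2}
\end{gather}
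It is \emph{of power type} if there exist $c,q>0$ such that $\min\{a(s),\rho(s)\}\ge cs^q$ for all $s\in[0,1]$.
\end{definition}

These are the conditions of \cite[Theorem 3]{CKW25} with $\chi=a$, and they ensure IOS with unit gain. Any other linear gain reduces to this one by rescaling the input. The next estimates are contained in the proof of that theorem. We include the argument for completeness.

\begin{lemma}[Settling time of a subsystem, \cite{CKW25}]\label{lem-settle}
Let \eqref{eq-sys} have a certificate, let $\delta\ge0$, and let $x(\cdot)$ be a solution on $[t_0,t]$ whose input satisfies $|d|\le\delta$. Then
\begin{equation}\label{eq-mono}
W(x(t))\le\max\{W(x(t_0)),a(\delta)\}.
\end{equation}
Moreover, if $\delta>0$ and $\omega\ge\max\{W(x(t_0)),a(\delta)\}$, then
\begin{equation}\label{eq-settle}
t-t_0>\frac{V(x(t_0))}{\min\{\rho(s):s\in[a(\delta),\omega]\}}\quad\Rightarrow\quad W(x(t))\le a(\delta).
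\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq-cert2}, the $C^1$ function $((W-a(\delta))^+)^2$ does not increase along the solution, which gives \eqref{eq-mono}. If $W(x(t))>a(\delta)$, it also follows that $W(x(\cdot))$ takes values in $(a(\delta),\omega]$ on $[t_0,t]$. Hence $0\le V(x(t))\le V(x(t_0))-(t-t_0)\min_{[a(\delta),\omega]}\rho$, and \eqref{eq-settle} follows.
\end{proof}

Condition \eqref{eq-cert2} lets $V$ increase while the input dominates. We measure this increase as follows.

\begin{definition}[Growth]\label{def-growth}
A continuous function $G:[2,+\infty)\to\mRp$ is a \emph{growth function} if, for some $p>1$, the ratio $G(t)/t^p$ is non-decreasing and at least $1$. We then set
\[
g_0:=2,\qquad g_{k+1}:=G(g_k),\qquad G^*(t):=\min\{k\ge0: g_k\ge t\}.
\]
We say that $V$ \emph{has growth} $G$ if, for every $R>0$, there exists $L\ge2$ such that, whenever $|x_0|\le R$ and $\|d\|_\infty\le R$,
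\[
V(\phi(t,x_0;d))\le G(L(1+t)),\quad\forall t\ge0.
\]
\end{definition}

Notice that $G$ is increasing, that $g_k$ increases to infinity, and that
\begin{equation}\label{eq-scale}
\lambda^pG(t)\le G(\lambda t),\quad\forall\lambda\ge1,\ t\ge2.
\end{equation}
For $G(t)=t^p$, we have $G^*(t)=\ln\ln t/\ln p+O(1)$ as $t\to+\infty$. For $G=\exp$, the function $G^*$ is the iterated logarithm, which we denote by $\log^*$ (other usual conventions differ by a bounded amount). By Gr\"onwall's lemma, $V$ has growth $\exp$ if it is polynomially bounded and $f$ grows at most linearly in $x$, uniformly for bounded $d$. In general, $V$ always has some growth $G$, since forward complete systems have bounded reachable sets in finite time \cite{AS99}.

We now consider a network of $N$ subsystems
\begin{equation}\label{eq-net}
\dot x_i=f_i(x_i,d_i),\qquad y_i=h_i(x_i),\qquad d_i=c_i(y),
\end{equation}
with state $x=(x_1,\dots,x_N)$ and output $y=(y_1,\dots,y_N)$.

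\begin{assumption}[Small-gain coupling]\label{ass-sg}
The maps $c_i$ are locally Lipschitz and satisfy $|c_i(y)|\le\max_j\gamma_{ij}|y_j|$, where $\gamma_{ij}\ge0$, $\gamma_{ii}=0$ and
\begin{equation}\label{eq-mu}
\mu:=\max\left(\gamma_{i_1i_2}\gamma_{i_2i_3}\cdots\gamma_{i_ni_1}\right)^{1/n}\in(0,1),
\end{equation}
the maximum being taken over all $n\ge2$ and all distinct indices $i_1,\dots,i_n$.
\end{assumption}

The inequality $\mu<1$ is the usual cyclic small-gain condition, and $\mu>0$ means that the network contains a loop. As in \cite{CKW25}, we call \eqref{eq-net} Uniformly Globally Asymptotically Output Stable (UGAOS) if $\sup_{t\ge0}|y(t)|$ is bounded on bounded sets of initial states and tends to zero with $x(0)$, and if $y(t)\to0$ uniformly on bounded sets of initial states.

\subsection{Guaranteed convergence rate}\label{sec-upper}

\begin{theorem}[Upper bound]\label{thm-upper}
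Let Assumption \ref{ass-sg} hold and let $G$ be a growth function. Suppose that each subsystem has a certificate $(V_i,W_i,a_i,\rho_i)$ of power type and that $V_i$ has growth $G$. Then \eqref{eq-net} is forward complete and UGAOS. Moreover, for every $R>0$ there exists $C>0$ such that, whenever $|x(0)|\le R$,
\begin{equation}\label{eq-upper}
|y(t)|\le C\mu^{G^*(t)},\quad\forall t\ge0.
\end{equation}
\end{theorem}

Thus, each contraction of the output by the factor $\mu$ may cost one application of $G$ to the elapsed time. The right-hand side of \eqref{eq-upper} is of order $(\ln t)^{-\ln(1/\mu)/\ln p}$ if $G(t)=t^p$, and of order $\mu^{\log^*t}$ if $G=\exp$.

\vspace{3mm}
\begin{proof}[of Theorem \ref{thm-upper}]
Let $w_i\ge1$ be the supremum of $\mu^{-l}\gamma_{ii_1}\gamma_{i_1i_2}\cdots\gamma_{i_{l-1}i_l}$ over all paths starting from $i$, the empty path having value $1$. By \eqref{eq-mu}, deleting a cycle from a path does not decrease its value, so $w_i$ is finite. By construction, $\gamma_{ij}w_j\le\mu w_i$. Letting $|y|_w:=\max_i|y_i|/w_i$, we get
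\begin{equation}\label{eq-input}
|d_i|\le\mu w_i|y|_w.
\end{equation}

\noindent\underline{Step 1:} boundedness. Let $|x(0)|\le R$ and pick $r>0$ such that $W_i(x_i)\le a_i(w_ir)$ for all $|x_i|\le R$ and all $i$. For $t$ in the maximal interval of existence, let $Y(t):=\max_{\tau\in[0,t]}|y(\tau)|_w$. From \eqref{eq-cert1}, \eqref{eq-mono} and \eqref{eq-input}, we obtain $Y(t)\le\max\{r,\mu Y(t)\}$. Consequently,
\begin{equation}\label{eq-bounded}
|y(t)|_w\le r,\qquad W_i(x_i(t))\le a_i(w_ir).
\end{equation}
Each $d_i$ is therefore bounded, and forward completeness of the subsystems excludes a finite escape time. Since $r$ can be taken arbitrarily small when $R$ is small, UGAOS will follow once \eqref{eq-upper} is proved.

\vspace{2mm}
\noindent\underline{Step 2:} successive contractions. As the inputs are bounded in terms of $R$, there exists $L\ge2$ such that $V_i(x_i(t))\le G(L(1+t))$ for all $i$ and $t\ge0$. As the certificates are of power type, there exists $B\ge1$ such that, for all $i$ and $k\ge0$,
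\[
\min\left\{\rho_i(s): s\in[a_i(w_ir\mu^{k+1}),a_i(w_ir)]\right\}>B^{-(k+1)}.
\]
Both constants are uniform over $|x(0)|\le R$. Define
\begin{equation}\label{eq-rec}
T_0:=0,\qquad T_{k+1}:=T_k+B^{k+1}G(L(1+T_k)).
\end{equation}
We claim that $|y(t)|_w\le r\mu^k$ for all $t\ge T_k$. For $k=0$, this is \eqref{eq-bounded}. If it holds for some $k$, then $|d_i(t)|\le w_ir\mu^{k+1}$ for all $t\ge T_k$, by \eqref{eq-input}. Applying \eqref{eq-settle} with $t_0=T_k$, $\delta=w_ir\mu^{k+1}$ and $\omega=a_i(w_ir)$, and then \eqref{eq-cert1}, gives the claim for $k+1$.

\vspace{2mm}
\noindent\underline{Step 3:} comparison with the iterates of $G$. Let $u_k:=L(1+T_k)$ and $E:=2LB$. Since $u_k\le G(u_k)$, it follows from \eqref{eq-rec} that $u_{k+1}\le E^{k+1}G(u_k)$. Let $\alpha:=1/(p-1)$ and $\lambda_k:=E^{\alpha(k+\alpha+1)}\ge1$, so that $\lambda_{k+1}E^{k+1}=\lambda_k^p$. By \eqref{eq-scale},
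\[
\lambda_{k+1}u_{k+1}\le\lambda_k^pG(u_k)\le G(\lambda_ku_k).
\]
Picking $k_0$ with $g_{k_0}\ge\lambda_0L$, we get by induction that $T_k\le\lambda_ku_k\le g_{k+k_0}$. Now let $j:=G^*(t)$. If $j>k_0$, then $t>g_{j-1}\ge T_{j-1-k_0}$, and Step 2 yields $|y(t)|_w\le r\mu^{j-1-k_0}$. If $j\le k_0$, the same inequality follows from \eqref{eq-bounded}. This proves \eqref{eq-upper}.
\end{proof}

\begin{remark}[The classical cases]\label{rem-classical}
If the states are bounded, the factor $G(L(1+T_k))$ in \eqref{eq-rec} can be replaced by a constant, and the output decays at least like a negative power of $t$. If $V_i=W_i$, $a_i(s)=s^2$ and $\rho_i(s)=s$, then Step 2 gives $V_i(x_i(T_k))\le(w_ir\mu^k)^2$. One may then take $T_{k+1}=T_k+2\mu^{-2}$, and the decay is exponential. All examples below use these same functions $a_i$ and $\rho_i$. Their slowness thus requires both features allowed in \cite{CKW25}: unbounded states and $V\neq W$.
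\end{remark}

\subsection{Optimality for every growth function}\label{sec-sharp}

The next result shows that neither $\mu$ nor $G^*$ can be improved in \eqref{eq-upper}.

\begin{theorem}[Matching lower bound]\label{thm-sharp}
Let $G$ be a growth function and let $(\gamma_{ij})$ be a non-negative matrix with zero diagonal that satisfies \eqref{eq-mu}. Then there exist smooth planar subsystems and linear maps $c_i$ fulfilling the assumptions of Theorem \ref{thm-upper}, with $W_i=y_i^2$, $a_i(s)=s^2$ and $\rho_i(s)=s$, such that, for some initial state and some $c>0$,
\[
|y(t)|\ge c\mu^{G^*(t)},\quad\forall t\ge0.
\]
\end{theorem}

Like \cite[Example 1]{CKW25}, each subsystem is a scalar linear filter whose coefficients depend on a clock. The subsystems of one cycle take turns holding their output constant. While one of them spends its stored value of $V$ in this way, the next one tracks it and builds up a larger value.

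\vspace{3mm}
\begin{proof}[of Theorem \ref{thm-sharp}]
Choose a cycle that achieves the maximum in \eqref{eq-mu}. Label its $n\ge2$ nodes by the integers modulo $n$, in such a way that the gains $\gamma_i:=\gamma_{i,i-1}$ have product $\mu^n$. We let $d_i:=\gamma_iy_{i-1}$ on this cycle. Every other node carries a copy of subsystem $0$, with zero input and zero initial state, and plays no further role.

\vspace{2mm}
\noindent\underline{Step 1:} the subsystems. Pick $s_0\ge4$ such that $G(s)\ge2s$ for all $s\ge s_0$, and let $s_{k+1}:=G(s_k)$. Then $s_k\ge g_k$ and $s_{k+1}-s_k\ge s_k\ge4$. Let $\theta:\mR\to[0,1]$ be smooth and non-decreasing, with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,+\infty)$, and let $\Theta(s):=\int_0^s\theta$. Define
\[
H_i(\tau):=1+\sum_{k\ge0,\ k\equiv i\ (\mathrm{mod}\ n)}\theta(\tau-s_k+1)\,\Theta(s_{k+1}+1-\tau).
\]
The term of index $k$ is supported in $[s_k-1,s_{k+1}+1]$, so the terms of a given sum have disjoint supports. Its derivative is at least $-1$ everywhere, and equals $-1$ on $I_k:=[s_k,s_{k+1}]$. On its support, $H_i(\tau)\le2+s_{k+1}-\tau\le G(s_k)\le G(\tau+1)$. Hence $H_i$ is smooth and
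\begin{equation}\label{eq-H}
1\le H_i(\tau)\le G(|\tau|+2),\qquad H_i'(\tau)\ge-1,\qquad\forall\tau\in\mR.
\end{equation}
Let $\delta(\tau):=1/(1+\tau^2)$ and $\nu_i:=(1+H_i')/(2\delta H_i)\ge0$. Subsystem $i$ is
\[
\dot\tau_i=\theta(\tau_i),\qquad \dot y_i=-\nu_i(\tau_i)\big(y_i-(1-\delta(\tau_i))d_i\big),
\]
with output $y_i$. It is forward complete, since $\dot\tau_i$ is bounded and the second equation is linear.

Let $V_i:=H_i(\tau_i)y_i^2$. Observe that $H_i'\theta=H_i'$, because $H_i'$ vanishes on $(-\infty,1]$. If $|y_i|\ge|d_i|$, then $y_i\dot y_i\le-\nu_i\delta y_i^2\le0$ and
\[
\dot V_i\le\left(H_i'-2\nu_i\delta H_i\right)y_i^2=-y_i^2.
\]
This provides the announced certificate. If the initial state and the input are bounded by $R$, then $|y_i(t)|\le R$ by \eqref{eq-mono}, and $|\tau_i(t)|\le R+t$. By \eqref{eq-H} and \eqref{eq-scale}, $V_i\le R^2G(R+2+t)\le G(L(1+t))$ with $L:=(1+R^2)(R+2)$. So $V_i$ has growth $G$.

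\vspace{2mm}
\noindent\underline{Step 2:} the slow solution. Start from $\tau_i(0)=s_0$ and $y_i(0)=1$ on the cycle. All these clocks then equal $\tau=s_0+t$. The outputs solve a linear system with non-negative off-diagonal coefficients, so they remain non-negative. While $\tau\in I_k$, we have $\nu_k(\tau)=0$, so $y_k$ keeps a constant value $\ell_k$, with $\ell_0=1$. Letting $\delta_k:=\delta(s_k)$, the next output meanwhile satisfies
\[
\dot y_{k+1}\ge-\nu_{k+1}(\tau)\big(y_{k+1}-(1-\delta_k)\gamma_{k+1}\ell_k\big).
\]
On $[s_k+1,s_{k+1}-1]$, which has length at least $2$, we have $H_{k+1}=1$ and thus $\nu_{k+1}\ge1/(2\delta_k)$. So the integral of $\nu_{k+1}$ over $I_k$ is at least $1/\delta_k$, and
\[
\ell_{k+1}\ge\big(1-e^{-1/\delta_k}\big)(1-\delta_k)\gamma_{k+1}\ell_k\ge(1-\delta_k)^2\gamma_{k+1}\ell_k.
\]
The numbers $\delta_k<1$ are summable, and the sequence $\mu^{-k}\gamma_1\cdots\gamma_k$ is positive and periodic. Hence $\ell_k\ge c'\mu^k$ for some $c'>0$.

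Finally, given $t\ge0$, let $k$ be such that $s_0+t\in I_k$. If $k\ge1$, then $t\ge s_k-s_0\ge s_{k-1}\ge g_{k-1}$. In all cases, $k\le G^*(t)+1$, and we conclude that $|y(t)|\ge\ell_k\ge c'\mu^{G^*(t)+1}$.
\end{proof}

\section{An explicit loop with iterated-logarithmic decay}\label{sec-explicit}

The iterates of $G$ are written into the vector fields of Theorem \ref{thm-sharp}. We now show that the worst case also arises from a simple formula. In view of Section \ref{sec-lyap}, we embed \eqref{eq-intro} in the family
\begin{equation}\label{eq-sub}
\dot y=-\frac{y}{1+m^2},\qquad\dot m=\sigma(m)\left(d^2-y^2\right)^+,
\end{equation}
with output $y$. We call $\sigma:\mR\to\mR$ \emph{admissible} if it is locally Lipschitz and
\[
\sigma(m)=m\ \textrm{ for } m\le1,\qquad\sigma(m)\ge m\ \textrm{ for }m\ge1,\qquad\int_1^{+\infty}\frac{ds}{\sigma(s)}=+\infty.
\]
For such $\sigma$, system \eqref{eq-sub} is forward complete. Indeed, $|y|$ does not increase, $|\dot m|\le d^2|m|$ for $m\le1$, and $\int_1^mds/\sigma(s)$ grows at a rate of at most $d^2$ for $m\ge1$. Since $\dot m=0$ when $|y|\ge|d|$, all these systems share the certificate
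\begin{equation}\label{eq-common}
V=\tfrac12(1+m^2)y^2,\qquad W=y^2,\qquad a(s)=s^2,\qquad\rho(s)=s.
\end{equation}
They also share the exponential IOS estimate
\begin{equation}\label{eq-expios}
|y(t)|\le\max\left\{|y(0)|e^{-t/(1+m(0)^2)},\|d\|_\infty\right\},
\end{equation}
because $|y(t)|>\|d\|_\infty$ implies that $m$ is constant on $[0,t]$. Given $\gamma\in(0,1)$, consider the loop
\begin{equation}\label{eq-loop}
\dot y_i=-\frac{y_i}{1+m_i^2},\qquad\dot m_i=\sigma(m_i)\left(\gamma^2y_j^2-y_i^2\right)^+,\qquad\{i,j\}=\{1,2\},
\end{equation}
with output $y=(y_1,y_2)$. It satisfies Assumption \ref{ass-sg} with $\mu=\gamma$. Let $\kappa:=4\ln(1/\gamma)$ and $K:=6400/\gamma^2$, and define the open set
\[
\Omega:=\left\{(y_1,m_1,y_2,m_2):\ |y_1|>1,\ |y_2|>1,\ \gamma<\frac{|y_1|}{|y_2|}<\frac1\gamma,\ m_1>K,\ m_2>Km_1\right\}.
\]

\begin{theorem}[Iterated-logarithmic decay]\label{thm-tower}
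Let $\gamma\in(0,1)$ and $\sigma(m)=m$. Then \eqref{eq-loop} is UGAOS and, for every initial state in $\Omega$, there exist $c,C>0$ such that
\[
c\,\gamma^{\log^*t}\le|y(t)|\le C\gamma^{\log^*t},\quad\forall t\ge0.
\]
\end{theorem}

For $\gamma=1/2$, the proof shows that $|y(t)|$ is still at least $1/16$ at time $t=10^{700}$. The mechanism is the following. The faster output eventually falls below $\gamma$ times the slower one, and its time constant starts to increase. By the time the two time constants agree, a gap has opened between the outputs. This gap can only close on the slow time scale, and the adaptation goes on until it does. The formerly fast subsystem ends up exponentially slower than the other one, and the roles are exchanged.

To make this precise, we change coordinates on the forward invariant region $m_1,m_2\ge1$. For any admissible $\sigma$, the map $m\mapsto z:=\int_1^mds/\sigma(s)$ is a $C^1$ diffeomorphism from $[1,+\infty)$ onto $\mRp$. Let $M(z):=(1+m^2)/2$. Then $M(0)=1$ and $M'(z)=m\sigma(m)\ge m^2\ge M(z)$, so that
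\begin{equation}\label{eq-M}
M(z')\ge e^{z'-z}M(z),\quad\forall z'\ge z\ge0.
\end{equation}
With $W_i=y_i^2$, the loop reads
\begin{equation}\label{eq-loopz}
\dot W_i=-\frac{W_i}{M(z_i)},\qquad\dot z_i=\left(\gamma^2W_j-W_i\right)^+,\qquad\{i,j\}=\{1,2\}.
\end{equation}
The next lemma describes one exchange of roles.

\begin{lemma}[Exchange of roles]\label{lem-exchange}
Suppose that, at some time $t_0$, a solution of \eqref{eq-loopz} satisfies
\[
W_i=\gamma^2W_j=:\ell>0,\qquad\Delta:=z_j-z_i\ge4,\qquad\eta:=\sqrt{\frac{2}{\ell M(z_i)}}<\frac1{20}.
\]
Then there exists $t_1\ge t_0+\kappa M(z_j(t_0))$ such that $z_j(t_1)=z_j(t_0)$ and, at time $t_1$,
\[
\Delta':=z_i-z_j\ge\frac{e^\Delta}{3},\qquad W_j=\gamma^2W_i\ge\gamma^2\ell\exp\left(-5\eta-2\kappa e^{-\Delta'}\right).
\]
\end{lemma}

\begin{proof}
Take $t_0=0$ and write $u:=W_i$, $v:=\gamma^2W_j$, $s:=v-u$, $z:=z_i$, $\bar z:=z_j(0)$ and $b:=1/M(\bar z)$. As long as $s\ge0$, we have $\gamma^2W_i<W_j$, so $z_j$ stays equal to $\bar z$ and
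\[
v=\ell e^{-bt},\qquad\dot z=s,\qquad\dot s=\frac{u}{M(z)}-bv.
\]
In particular, $s(0)=0$ and $\dot s(0)>0$. Let $\tau\in(0,+\infty]$ be the first positive zero of $s$. On $[0,\tau)$, the function $z$ is increasing and
\begin{equation}\label{eq-energy}
\frac{s(t)^2}{2}=\int_0^t\dot s\,\dot z .
\end{equation}
Since $\dot s\le\ell/M(z)$, it follows from \eqref{eq-M} that $s^2/2\le\ell\int_{z(0)}^{+\infty}d\xi/M(\xi)\le\ell/M(z(0))$, that is,
\begin{equation}\label{eq-gap}
0\le s(t)\le\eta\ell,\quad\forall t\in[0,\tau).
\end{equation}

\noindent\underline{Step 1:} the gap closes before the outputs have decreased much. Let $t_*:=\min\{\tau,1/(4b)\}$. On $[0,t_*]$, we have $3\ell/4\le v\le\ell$ and, by \eqref{eq-gap}, $\ell/2\le u\le\ell$. Therefore,
\begin{equation}\label{eq-sdot}
b\ell\left(\frac{M(\bar z)}{2M(z)}-1\right)\le\dot s\le b\ell\left(\frac{M(\bar z)}{M(z)}-\frac34\right).
\end{equation}
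We split $[0,t_*]$ into three (possibly empty) intervals according to the value of $z$, and use \eqref{eq-M} on each.
\begin{itemize}
\item While $z\le\bar z-2$, we have $\dot s\ge b\ell(e^2/2-1)\ge b\ell$. By \eqref{eq-gap}, this lasts at most $\eta/b$.
\item While $\bar z-2\le z\le\bar z+1$, we get from \eqref{eq-energy}, \eqref{eq-sdot} and $\Delta\ge4$ that
\[
\frac{s^2}{2}\ge b\ell\left(\frac12\int_{\bar z-\Delta}^{\bar z-2}e^{\bar z-\xi}d\xi-(\Delta+1)\right)=b\ell\left(\frac{e^\Delta-e^2}{2}-\Delta-1\right)\ge\frac32b\ell.
\]
Hence $\dot z=s\ge s^2/(\eta\ell)\ge3b/\eta$, and this lasts at most $\eta/b$.
\item While $z\ge\bar z+1$, we have $\dot s\le b\ell(1/e-3/4)\le-b\ell/3$. By \eqref{eq-gap}, this lasts at most $3\eta/b$.
\end{itemize}
Thus $t_*\le5\eta/b<1/(4b)$, which shows that $\tau=t_*\le5\eta/b$.

\vspace{2mm}
\noindent\underline{Step 2:} the overshoot. At time $\tau$, we have $u=v$ and $\dot s\le0$, which imposes $z(\tau)\ge\bar z$. Let $\Delta':=z(\tau)-\bar z$. Using \eqref{eq-M}, \eqref{eq-energy} and \eqref{eq-sdot} again,
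\[
0=\frac{s(\tau)^2}{2}\ge b\ell\left(\frac12\int_{\bar z-\Delta}^{\bar z}e^{\bar z-\xi}d\xi-(\Delta+\Delta')\right).
\]
Since $\Delta\ge4$, this gives $\Delta'\ge(e^\Delta-1)/2-\Delta\ge e^\Delta/3$.

\vspace{2mm}
\noindent\underline{Step 3:} both adaptations are off. Let $b':=1/M(z(\tau))\le be^{-\Delta'}$. In \eqref{eq-loopz}, both $\dot z_1$ and $\dot z_2$ vanish when $1\le u/v\le\gamma^{-4}$. By uniqueness of solutions, $z_1$ and $z_2$ are thus constant and
\[
u(t)=\ell e^{-b\tau}e^{-b'(t-\tau)},\qquad v(t)=\ell e^{-bt}
\]
on $[\tau,t_1]$, where $t_1:=\tau+\kappa/(b-b')\ge\kappa M(\bar z)$. At time $t_1$, we have $u/v=\gamma^{-4}$, meaning that $W_j=\gamma^2W_i$. The announced estimate of $\gamma^2u(t_1)$ follows from $b\tau\le5\eta$ and $b'/(b-b')\le2e^{-\Delta'}$.
\end{proof}

We next iterate this lemma. From now on, $g_k$ denotes the sequence of Definition \ref{def-growth} for $G=\exp$, namely $g_k=\exp_k(2)$.

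\begin{proposition}[Slow solutions]\label{prop-slow}
Let $\gamma\in(0,1)$ and consider an initial state in $\Omega$. Let $\sigma$ be admissible, with $\sigma(m)=m$ for all $m\le m_2(0)$. Then, for every $k\ge1$, the solution of \eqref{eq-loop} satisfies
\[
|y(t)|\ge\frac{\gamma^k}{2},\quad\forall t\in[0,\kappa M(g_{k-1})].
\]
\end{proposition}

\begin{proof}
By assumption, $\xi_0:=z_1(0)=\ln m_1(0)$ and $\xi_1:=z_2(0)=\ln m_2(0)$ satisfy $\xi_0>\ln K$ and $\xi_1-\xi_0>\ln K>4$. Since $\kappa\gamma^2\le2/e$, we also have $2\kappa/K\le1/8$.

Initially, $W_1/W_2\in(\gamma^2,\gamma^{-2})$. As in Step 3 above, $z_1$ and $z_2$ remain constant until this ratio reaches $\gamma^2$. This occurs at a time $t_0\le\kappa/(b_1-b_2)$, where $b_i:=1/M(z_i(0))$. Since $b_2\le b_1/K$, we have $W_2(t_0)\ge e^{-b_2t_0}\ge e^{-2\kappa/K}\ge e^{-1/8}$.

We construct by induction times $t_k$ at which, for a suitable ordering $\{i,j\}=\{1,2\}$, it holds that $W_i=\gamma^2W_j=:\ell_k$, $z_i=\xi_k$ and $z_j=\xi_{k+1}$, with
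\begin{equation}\label{eq-ind}
\xi_k\ge(k+1)\ln K,\qquad\Delta_k:=\xi_{k+1}-\xi_k\ge k+\ln K,\qquad\ell_k\ge\gamma^{2k+2}\exp\left(-\tfrac58+2^{-k-1}\right).
\end{equation}
This has just been done for $k=0$. If \eqref{eq-ind} holds for some $k$, then $\ell_k\ge\gamma^{2k+2}/2$ and $M(\xi_k)\ge K^{k+1}$, so that
\[
\eta_k:=\sqrt{\frac{2}{\ell_kM(\xi_k)}}\le\frac{2}{80^{k+1}}\le\frac{2^{-k}}{40}.
\]
Lemma \ref{lem-exchange} provides a time $t_{k+1}\ge t_k+\kappa M(\xi_{k+1})$ at which the roles are exchanged, with $\Delta_{k+1}\ge e^{\Delta_k}/3\ge\Delta_k+1$. Moreover,
\[
5\eta_k+2\kappa e^{-\Delta_{k+1}}\le\frac{2^{-k}}{8}+\frac{2\kappa}{K}e^{-k-1}\le2^{-k-2}.
\]
Hence $\ell_{k+1}\ge\gamma^2\ell_k\exp(-2^{-k-2})$, and \eqref{eq-ind} holds for $k+1$.

We have $\Delta_0\ge g_0+2$, and $\Delta_k\ge g_k+2$ implies $\Delta_{k+1}\ge e^2g_{k+1}/3\ge g_{k+1}+2$. It follows that $\xi_k\ge\Delta_{k-1}\ge g_{k-1}$, and so $t_k\ge\kappa M(g_{k-1})$, for all $k\ge1$. Finally, $|y(t_k)|^2\ge\ell_k/\gamma^2\ge\gamma^{2k}/2$, and $|y|$ does not increase.
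\end{proof}

\vspace{3mm}
\begin{proof}[of Theorem \ref{thm-tower}]
For $\sigma(m)=m$, the solutions of \eqref{eq-sub} satisfy $|y(t)|\le|y(0)|$ and $|m(t)|\le|m(0)|\exp(\|d\|_\infty^2t)$. So the function $V$ in \eqref{eq-common} has growth $\exp$, and Theorem \ref{thm-upper} gives UGAOS and the upper bound.

For the lower bound, pick $k_0$ such that $\kappa g_{k+1}\ge g_k$ for all $k\ge k_0$. Given $t\ge0$, let $k:=k_0+\log^*t$. By \eqref{eq-M}, $t\le g_k\le\kappa g_{k+1}\le\kappa M(g_k)$. Proposition \ref{prop-slow} then yields $|y(t)|\ge\gamma^{k+1}/2=\frac12\gamma^{k_0+1}\gamma^{\log^*t}$.
\end{proof}

\section{Application to Lyapunov-based small-gain constructions}\label{sec-lyap}

We now ask whether the conditions of \cite{CKW25} can be passed on constructively from the subsystems to the loop. Write \eqref{eq-loop} as $\dot x=F_\sigma(x)$, with $x\in\mR^4$.

\begin{definition}[Closed-loop certificate]\label{def-closed}
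A \emph{closed-loop certificate} consists of functions $V,W\in C^1(\mR^4;\mRp)$, $a\in\cK$, a continuous positive definite function $\rho$ and a constant $r>0$ such that, for all $x\in\mR^4$,
\[
\nabla V(x)F_\sigma(x)\le-\rho(W(x)),\qquad\quad W(x)<r\ \Rightarrow\ a(|y|)\le W(x).
\]
Unless $\liminf_{s\to+\infty}\rho(s)>0$, it also includes functions $Q\in C^1(\mR^4;\mRp)$ and $\zeta\in\cK_\infty$ such that $W\le\zeta(Q)$ and $\nabla Q\,F_\sigma\le0$ on $\mR^4$.
\end{definition}

These requirements are part of the assumptions of Theorems 1 and 2 in \cite{CKW25}, and also of its Theorem 3 when $\chi(0)=0$ (take $Q=W$). A closed-loop certificate exists for each admissible $\sigma$. Indeed, \eqref{eq-loop} is UGAOS by Theorem \ref{thm-upper}, and the converse theorem of \cite{TP00} associates with any locally Lipschitz, forward complete, UGAOS system a smooth function $V$ and $a\in\cK_\infty$ such that $a(|y|)\le V$ and $\dot V\le-V$. The question is whether a certificate can be written down.

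To give a meaning to this, we use the functions definable in the structure $\mR_{\mathrm{an},\exp}$ \cite{DM94,DM96}. They include all semialgebraic functions, the exponential, the logarithm and the restrictions of analytic functions to compact boxes. This class is closed under algebraic operations, maxima, composition, inversion, differentiation and infima over definable families of sets. We rely on the following result.

\begin{fact}[Exponential boundedness, \cite{DM94,DM96}]\label{fact-omin}
If $\psi:(u_0,+\infty)\to\mR$ is definable in $\mR_{\mathrm{an},\exp}$, then there exists an integer $J$ such that $|\psi(u)|\le\exp_J(u)$ for all large $u$.
\end{fact}

\begin{theorem}[No Lyapunov-based small-gain rule]\label{thm-norule}
Let $\gamma\in(0,1)$ and $x_0\in\Omega$.
\begin{itemize}
\item[$i)$] Given any function $\varepsilon:\mRp\to\mRp$ that tends to zero at infinity, there exists an admissible $\sigma$ for which the solution of \eqref{eq-loop} from $x_0$ satisfies $|y(t)|\ge\varepsilon(t)$ for all large $t$.
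\item[$ii)$] No closed-loop certificate is common to all admissible $\sigma$.
\item[$iii)$] For $\sigma(m)=m$, there is no closed-loop certificate in which both $V$ and $W$ are definable in $\mR_{\mathrm{an},\exp}$.
\end{itemize}
\end{theorem}

Recall that the certificate \eqref{eq-common} and the IOS estimate \eqref{eq-expios} do not depend on $\sigma$. By $i)$ and $ii)$, these data and the gains determine neither a convergence rate nor a certificate for the loop, in contrast with the ISS construction of \cite{JMW96}. Item $iii)$ shows that knowing the vector fields does not restore a formula of the usual kind, even when they are semialgebraic and the certificates of the subsystems are polynomial.

\vspace{3mm}
\begin{proof}[of Theorem \ref{thm-norule}]
We first show that, for any sequence of positive numbers $S_k$, there is an admissible $\sigma$ for which the solution from $x_0$ satisfies
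\begin{equation}\label{eq-anyslow}
|y(S_k)|\ge\gamma^k/2\quad\textrm{for all large }k.
\end{equation}
Pick a smooth non-decreasing function $A:\mR\to\mRp$ that vanishes on $(-\infty,\ln m_2(0)]$ and satisfies $\kappa A(k)\ge S_k$ for all large $k$. The map $m(z):=e^{z+A(z)}$ is a diffeomorphism from $\mR$ onto $(0,+\infty)$. Define $\sigma(m(z)):=m'(z)\ge m(z)$, and $\sigma(m):=m$ for $m\le0$. Then $\sigma(m)=m$ for all $m\le m_2(0)$ and $\int_1^{m(z)}ds/\sigma(s)=z$, so $\sigma$ is admissible. Moreover, $M(g_{k-1})\ge M(k)\ge m(k)\ge A(k)$, and \eqref{eq-anyslow} follows from Proposition \ref{prop-slow}.

\vspace{2mm}
\noindent\underline{Item $i)$:} choose $S_k$ increasing to infinity and such that $\varepsilon(t)\le\gamma^{k+1}/2$ for all $t\ge S_k$. For large $k$ and $t\in[S_k,S_{k+1}]$, \eqref{eq-anyslow} gives $|y(t)|\ge|y(S_{k+1})|\ge\varepsilon(t)$.

\vspace{2mm}
\noindent\underline{Item $ii)$:} given a closed-loop certificate, let $\omega:=+\infty$ if $\liminf_{s\to+\infty}\rho(s)>0$, and $\omega:=\zeta(Q(x_0))$ otherwise. Then $W\le\omega$ along the solution from $x_0$. For $s\in(0,1]$, define
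\[
X(s):=\{x\in\mR^4:|y|\ge s,\ W(x)\le\omega\},\qquad\lambda_\sigma(s):=\inf_{x\in X(s)}\left(-\nabla V(x)F_\sigma(x)\right).
\]
The set $X(s)$ contains $x_0$, and $\min\{r,a(s)\}\le W\le\omega$ on it. Hence
\[
\lambda_\sigma(s)\ge\lambda(s):=\inf_{x\in X(s)}\rho(W(x))>0.
\]
If $|y(t)|\ge s$, then the solution remains in $X(s)$ over $[0,t]$, because $|y|$ does not increase. As $V\ge0$, we obtain
\begin{equation}\label{eq-budget}
|y(t)|\ge s\quad\Rightarrow\quad t\le\frac{V(x_0)}{\lambda_\sigma(s)}\le\frac{V(x_0)}{\lambda(s)}.
\end{equation}
For a common certificate, the last bound would not depend on $\sigma$. This contradicts \eqref{eq-anyslow} with $S_k:=1+V(x_0)/\lambda(\gamma^k/2)$.

\vspace{2mm}
\noindent\underline{Item $iii)$:} for $\sigma(m)=m$, the vector field $F_\sigma$ is semialgebraic. If $V$ and $W$ were definable, so would be $u\mapsto V(x_0)/\lambda_\sigma(1/u)$. By Fact \ref{fact-omin}, this function would eventually be bounded by some $\exp_J$. Theorem \ref{thm-tower} ensures that $|y(g_k)|\ge c\gamma^k$, so \eqref{eq-budget} would give
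\[
\exp_J(g_{k-J})=g_k\le\exp_J(\gamma^{-k}/c)
\]
for all large $k$. This means that $g_{k-J}\le\gamma^{-k}/c$, which is impossible because $g_{k+1}/g_k\to+\infty$.
\end{proof}

\section{Conclusion and perspectives}

For linear gains, power-type certificates and any growth function $G$, we have shown that the worst-case decay of a small-gain network based on output dissipation is of exact order $\mu^{G^*(t)}$. For exponential growth, an explicit four-dimensional loop attains this rate. The conditions of \cite{CKW25} thus yield uniform convergence of small-gain networks, but no rate can be guaranteed without further information, such as a bound on the growth of $V$ while the input dominates.

The case where $V$ grows only linearly in time, as in \cite[Example 1]{CKW25}, is covered by Theorem \ref{thm-upper} for every $p>1$ but not by Theorem \ref{thm-sharp}. The factors $B^{k+1}$ in \eqref{eq-rec} can no longer be absorbed in that case, and we have not determined the exact rate. Nonlinear gains are not treated either. Finally, the loop of Theorem \ref{thm-tower} relies on a deadzone, and we do not know whether its behavior can be reproduced by polynomial subsystems with polynomial certificates.

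\end{document}
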